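# SENSITIVITY RELATIONS ON NEAR-OPTIMAL TRAJECTORIES: SHARP ESTIMATES FOR ALMOST EVERY INITIAL STATE

Claude

*Autonomous unpublished manuscript*

We consider finite-horizon control of ordinary differential equations, with a compact control set and no state constraints. For data with bounded Lipschitz derivatives in the state, Zhou (1996) showed that the adjoint function of an ε-optimal control is an approximate supergradient of the value function at some point near the trajectory. We prove that for almost every initial state this auxiliary point is unnecessary. The relation holds on the trajectory itself, at all times, for all ε-optimal controls and in a two-sided form, with error $O(\sqrt\varepsilon)$. We characterize the initial states where this happens, and show that the mean square error over a bounded set of initial states is $O(\varepsilon)$. For bounded Hölder derivatives we determine the almost-everywhere rate, which contains a logarithm, and the largest possible Hausdorff dimension of the exceptional sets.

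*Key words.* Near-optimal control, adjoint function, value function, ε-superdifferential, semiconcavity, Hausdorff dimension.

**1. Introduction.** A control is ε-optimal if its cost exceeds the infimum by at most ε. Such controls always exist, and each has an adjoint function. One would like to read this function as an approximate gradient of the value function $V$.

For optimal controls this reading is justified by the sensitivity relations of Clarke and Vinter (1987), Zhou (1990), and Cannarsa and Frankowska (1991). For an ε-optimal pair $(x^\varepsilon(\cdot),u^\varepsilon(\cdot))$ with adjoint function $\psi^\varepsilon(\cdot)$, the basic result is due to Zhou (1996, Theorems 4.1 and 4.2). For data with bounded Lipschitz derivatives in the state, it provides for almost every $t$ a point $(\gamma,z)$ such that

$$|\gamma-t|+|z-x^\varepsilon(t)|\le\sqrt\varepsilon,\qquad \big(H(\gamma,x^\varepsilon(\gamma),u^\varepsilon(\gamma),\psi^\varepsilon(\gamma)),\psi^\varepsilon(\gamma)\big)\in D^+_{C\sqrt\varepsilon,t,x}V(\gamma,z).\tag{1.1}$$

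The point $(\gamma,z)$ comes from the variational principle of Ekeland (1974), and its position is unknown. Since the gradient of $V$ can jump, (1.1) gives no comparable estimate at the point $(t,x^\varepsilon(t))$ that the system visits. Can the auxiliary point be removed? If so, for which initial states, and with what error?

Under Zhou's assumptions we show that it can be removed for almost every initial state, with no loss in the order $\sqrt\varepsilon$ (Theorem 5.1). The relation then holds at *every* point within $\sqrt\varepsilon$ of the trajectory, and for the subdifferential as well as the superdifferential. It holds at all times with the maximized Hamiltonian, and outside a set of times of measure $\sqrt\varepsilon$ with the Hamiltonian of (1.1). The constant depends on the initial state and belongs locally to weak $L^2$, which is optimal. The good initial states are exactly those where the value function has a proximal subgradient (Theorem 4.3).

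We also weaken the assumptions to bounded, uniformly continuous derivatives. For every initial state we obtain a stronger form of (1.1), in which time is not displaced and the auxiliary points form one arc whose deviation from the trajectory has small total variation (Theorem 4.1). For α-Hölder derivatives with $\alpha<1$, the error on the trajectory is $O((\varepsilon\log^b(1/\varepsilon))^{\alpha/(1+\alpha)})$ almost everywhere for each $b>1$, and this can fail for $b=1$. For $0<\alpha\le 1$ and $0<\theta<\alpha/(1+\alpha)$, the error is $O(\varepsilon^\theta)$ outside a set of dimension at most $d-1+\theta/(\alpha(1-\theta))$, where $d$ is the dimension of the state. This bound is attained.

Two further works are close to this one. Cannarsa, Frankowska and Scarinci (2015) proved that proximal subgradients of $V$ propagate forward along exactly optimal trajectories. Our Theorem 4.2 is a quantitative propagation result that tolerates an error in the cost. Carlier, Delalande and Mérigot (2024), refining Alberti, Ambrosio and Cannarsa (1992), bounded the size of the set where the gradient of a convex function oscillates on balls of a fixed radius. We need estimates of that kind for general moduli and for all radii at once. We know of no earlier almost-everywhere estimates for the adjoint functions of near-optimal controls.

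The problem and two preliminary lemmas are given in §2. The required properties of the value function are derived in §3. In §4 we prove the relations valid for every initial state. In §5 we prove the almost-everywhere results and show by examples that they are sharp. Some closing comments form §6.

**2. Preliminaries.** Fix $s\in[0,T)$ and a nonempty compact set $\Gamma\subset R^m$. For $y\in R^d$, the problem $C_{sy}$ is to minimize

$$J(s,y;u(\cdot))=\int_s^TL(t,x(t),u(t))\,dt+h(x(T))$$

over all measurable $u:[s,T]\to\Gamma$, where

$$\dot x(t)=f(t,x(t),u(t)),\qquad x(s)=y.\tag{2.1}$$

The infimum is $V(s,y)$, and $V(t,\cdot)$ is defined in the same way for other initial times. The adjoint function of a pair $(x(\cdot),u(\cdot))$ solves

$$\dot\psi(t)=-f_x^*(t,x(t),u(t))\psi(t)-L_x(t,x(t),u(t)),\qquad\psi(T)=h_x(x(T)).\tag{2.2}$$

We put
$$H(t,x,u,q)=-q\cdot f(t,x,u)-L(t,x,u),\qquad \bar H(t,x,q)=\max_{u\in\Gamma}H(t,x,u,q).$$

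DEFINITION 2.1. Let $\varepsilon>0$. A pair $(x^\varepsilon(\cdot),u^\varepsilon(\cdot))$ satisfying (2.1) is *ε-optimal* for $C_{sy}$ if $J(s,y;u^\varepsilon(\cdot))\le V(s,y)+\varepsilon$. Its adjoint function is denoted by $\psi^\varepsilon(\cdot)$, and we write
$$H^\varepsilon(t)=H(t,x^\varepsilon(t),u^\varepsilon(t),\psi^\varepsilon(t)),\qquad \bar H^\varepsilon(t)=\bar H(t,x^\varepsilon(t),\psi^\varepsilon(t)).$$

DEFINITION 2.2. For $\eta\ge0$, the *η-superdifferential* $D^+_\eta v(\hat x)$ of a function $v$ is the set of $p$ such that
$$v(x)-v(\hat x)-p\cdot(x-\hat x)\le\eta|x-\hat x|+o(|x-\hat x|).$$
We set $D^-_\eta v=-D^+_\eta(-v)$ and $D^\pm_\eta v=D^+_\eta v\cap D^-_\eta v$. Further subscripts name the variables, and $\eta=0$ is omitted.

Moving $p$ by a distance $\eta'$ preserves each of these inclusions if $\eta$ is replaced by $\eta+\eta'$.

*Assumptions.* Let $\omega:[0,\infty)\to[0,\infty)$ be continuous, concave and nondecreasing, with $\omega(0)=0$ and $\omega(1)=1$. We always assume the following.

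(A1) $f$ and $L$ are continuous on $[0,T]\times R^d\times\Gamma$.

(A2) Each of $F=f,L,h$ is differentiable in $x$, and
$$|F(t,0,u)|+|F_x(t,x,u)|\le C_0,\qquad |F_x(t,x,u)-F_x(t,x',u)|\le C_0\,\omega(|x-x'|).$$

REMARK 2.1. Concavity gives $\omega(ar)\le\max\{1,a\}\omega(r)$ for $a\ge0$, and $\omega(r)\ge r$ for $r\le1$. The assumptions of Zhou (1996) imply ours with $\omega(r)=r$.

*Notation.* Norms are Euclidean, $e_1,\dots,e_d$ is the standard basis, and "meas" is Lebesgue measure. We fix an arbitrary cube $Q=[-\ell,\ell]^d$ with $\ell\ge1$. The constants $K,C_1,c_0$ depend only on $C_0,T,d$. The generic constant $C$ may also depend on $\ell$. We fix a ball $B_*$ containing every point within distance 1 of a trajectory issued from $Q$.

For a given control, $X_{t,\tau}(x)$ is the state at time $\tau$ of the trajectory that passes through $x$ at time $t$. Both $\tau\ge t$ and $\tau<t$ are allowed. When the control is understood we write $J(t,x)$ for $J(t,x;u(\cdot))$.

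LEMMA 2.1. *There is $K\ge1$ such that the following hold for every control and all $t,\tau\in[s,T]$.*

(i) *$X_{t,\tau}$ is $K$-Lipschitz.*

(ii) *$J(t,\cdot)$ is differentiable, $|J_x|\le K$, and $|J_x(t,x)-J_x(t,x')|\le K\omega(|x-x'|)$. Along each trajectory, $\psi(t)=J_x(t,x(t))$.*

(iii) *If $t\in(s,T)$ is a Lebesgue point of $u(\cdot)$, then $J$ is differentiable at $(t,z)$ for every $z$, and $J_t(t,z)=H(t,z,u(t),J_x(t,z))$.*

PROOF. Gronwall's inequality gives (i). Differentiating the cost by means of the variational equation shows that $J_x(t,x)$ is the value at $t$ of the solution of (2.2) along the trajectory through $(t,x)$. Along the trajectories through $(t,x)$ and $(t,x')$, the coefficients and terminal values of (2.2) differ by at most a constant times $\omega(|x-x'|)$. Gronwall's inequality then gives (ii).

For (iii), use the identity
$$J(\tau,x)=J(t,X_{\tau,t}(x))-\int_t^\tau L(t',X_{\tau,t'}(x),u(t'))\,dt'.$$
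As $(\tau,x)\to(t,z)$, the integral is $(\tau-t)L(t,z,u(t))+o(|\tau-t|)$, and $X_{\tau,t}(x)=x-(\tau-t)f(t,z,u(t))+o(|\tau-t|)$. Now apply (ii). □

Put $\Omega(r)=Kr\omega(r)$. By (ii),

$$|J(t,x+\xi)-J(t,x)-J_x(t,x)\cdot\xi|\le\Omega(|\xi|).\tag{2.3}$$

For $x\in B_*$ and $|q|\le K$, both $H$ and $\bar H$ are $C$-Lipschitz in $(x,q)$.

The next lemma is a form of Ekeland's principle for a decreasing family of functions. Its proof is the incremental minimization scheme used for rate-independent systems by Mielke and Theil (2004).

LEMMA 2.2. *Let $\rho_t(v)\ge0$ be continuous on $[s,T]\times R^d$ and nonincreasing in $t$, with $\rho_s(y)\le\varepsilon$. For every $\delta>0$ there is $w:[s,T]\to R^d$ such that $\rho_s(w(s))+\delta|w(s)-y|\le\varepsilon$ and*

$$\rho_\tau(w(\tau))+\delta|w(\tau)-w(t)|\le\rho_t(w(t))\quad\text{for } t<\tau,\tag{2.4}$$

$$\rho_t(w(t))\le\rho_t(v)+\delta|v-w(t)|\quad\text{for all } t,v.\tag{2.5}$$

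*In particular, $|w(s)-y|+\operatorname{Var}w\le\varepsilon/\delta$.*

PROOF. Take the uniform partition $s=t_0<\dots<t_n=T$. Put $w_{-1}=y$, and let $w_k$ minimize the coercive function $\rho_{t_k}(v)+\delta|v-w_{k-1}|$. Comparison with $v=w_{k-1}$ gives
$$\rho_{t_k}(w_k)+\delta|w_k-w_{k-1}|\le\rho_{t_{k-1}}(w_{k-1}),$$
where the right side is read as ε for $k=0$. Summation gives (2.4) on the partition. Minimality and the triangle inequality give (2.5) there.

The step functions equal to $w_k$ on $[t_k,t_{k+1})$ and to $w_n$ at $T$ are uniformly bounded and have variation at most $\varepsilon/\delta$. By Helly's theorem a subsequence converges at every point as $n\to\infty$. All the inequalities pass to the limit because $\rho$ is continuous. □

**3. Dynamic programming.** We use three standard facts (see Fleming and Rishel 1975, or Cannarsa and Sinestrari 2004). The function $V$ is locally Lipschitz. Along any trajectory, $V(t,x(t))+\int_s^tL$ is nondecreasing. At interior points of differentiability, $V_t=\bar H(t,x,V_x)$. By Lemma 2.1, $V$ is also $K$-Lipschitz in $x$.

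The first lemma expresses the well-known semiconcavity of $V$ in the state.

LEMMA 3.1. *For $t\in[s,T]$, the set $D^+_xV(t,x)$ is nonempty and consists of the vectors $q$ satisfying*

$$V(t,x+\xi)\le V(t,x)+q\cdot\xi+\Omega(|\xi|)\quad\text{for all }\xi\in R^d.\tag{3.1}$$

PROOF. Let $P(x)$ be the set defined by (3.1). By (2.3) it contains every cluster point of $J_x(t,x;u_n(\cdot))$ along a minimizing sequence, so it is nonempty. It is convex, has closed graph, and is contained in $D^+_xV(t,x)$. In particular $P(x)=\{V_x(t,x)\}$ wherever this derivative exists. Hence $P(x)$ contains Clarke's generalized gradient of $V(t,\cdot)$ at $x$, which contains $D^+_xV(t,x)$. □

Part (i) of the next lemma is the superdifferential half of Theorem 3.1 in Zhou (1996).

LEMMA 3.2. *Let $s<t<T$, $x\in B_*$ and $|q|\le K$.*

(i) *If $(p,q)\in D^+_{\eta,t,x}V(t,x)$, then $\bar H(t,x,q)\le p+C\eta$.*

(ii) *If every element of $D^+_xV(t,x)$ is within $\eta$ of $q$, then $(\bar H(t,x,q),q)\in D^\pm_{C\eta,t,x}V(t,x)$.*

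PROOF. (i) Follow a constant control $u$ from $(t,x)$ for a short time. The monotonicity of $V+\int L$ gives $p+q\cdot f+\eta(1+|f|)\ge-L$ at $(t,x,u)$. Maximize over $u$.

(ii) Let $(t_n,x_n)\to(t,x)$ be points of differentiability of $V$. Every cluster point of $V_x(t_n,x_n)$ satisfies (3.1), and is therefore within $\eta$ of $q$. By the Hamilton–Jacobi equation, every cluster point of the full gradients is within $C\eta$ of $(\bar H(t,x,q),q)$. Subtract from $V$ the linear function with this gradient. By Rademacher's theorem, the difference has Lipschitz constant at most $C\eta+o(1)$ on balls shrinking to $(t,x)$. □

For a given control, define its loss from $(t,x)$, and the same loss in terms of the initial state, by
$$R(t,x)=J(t,x)-V(t,x),\qquad\rho_t(v)=R(t,X_{s,t}(v)).$$

LEMMA 3.3. *The function $\rho$ is continuous, nonnegative, and nonincreasing in $t$. For every $q\in D^+_xV(t,z)$,*

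$$R(t,z+\xi)\ge R(t,z)+(J_x(t,z)-q)\cdot\xi-2\Omega(|\xi|).\tag{3.2}$$

PROOF. Along the trajectory from $v$, $J+\int_s^tL$ is constant and $V+\int_s^tL$ is nondecreasing. This gives the monotonicity. Continuity and nonnegativity are clear, and (3.2) follows from (2.3) and (3.1). □

We measure the irregularity of $V$ at the initial time by the second differences
$$\sigma_i(y,r)=\frac{[2V(s,y)-V(s,y+re_i)-V(s,y-re_i)]^+}{r},\qquad\sigma=\max_{1\le i\le d}\sigma_i.$$

LEMMA 3.4. *Let $0<\lambda\le1$, and let $y(a)=\hat y+ae_i$ with $\hat y\perp e_i$. There is a nonnegative measure $\mu$ on the real line, of total mass at most $C\omega(\lambda)/\lambda$, such that*

$$\sigma_i(y(a),r)\le\mu([a-r,a+r])+2K\omega(\lambda),\qquad |a|\le\ell,\ 0<r\le1.\tag{3.3}$$

*If $\omega(r)=r$, there is a measure of mass at most $C$ for which (3.3) holds without the last term. For general $\omega$,*

$$\operatorname{meas}\{y\in Q:\sigma(y,r)>3K\omega(\lambda)\}\le Cr/\lambda,\qquad 0<r\le1.\tag{3.4}$$

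PROOF. Choose $q(a)\in D^+_xV(s,y(a))$ and put $g(a)=-q(a)\cdot e_i$. Then $|g|\le K$, and $g(a)=-\frac{d}{da}V(s,y(a))$ almost everywhere. Hence

$$\sigma_i(y(a),r)=\Big[\frac1r\int_0^r\big(g(a+b)-g(a-b)\big)\,db\Big]^+.\tag{3.5}$$

Put $\kappa=2K\omega(\lambda)$. Adding the inequalities (3.1) at $y(a)$ and $y(b)$, for $a<b$, we get
$$g(b)-g(a)\ge-2K\omega(b-a)\ge-\kappa-\kappa(b-a)/\lambda.$$
So the nondecreasing function $G(a)=\sup_{b\le a}(g(b)+\kappa b/\lambda)$ satisfies $0\le G(a)-g(a)-\kappa a/\lambda\le\kappa$. It follows that
$$g(b)-g(a)\le G(b)-G(a)+\kappa\quad\text{for }a<b.$$

Let $\mu$ be the restriction of $dG$ to $[-\ell-1,\ell+1]$. Then (3.5) gives (3.3). The mass of $\mu$ is at most $2K+\kappa+\kappa(2\ell+2)/\lambda\le C\omega(\lambda)/\lambda$. If $\omega(r)=r$, use instead the nondecreasing function $G(a)=g(a)+2Ka$.

Finally, $\int\mu([a-r,a+r])\,da$ is $2r$ times the mass of $\mu$. Chebyshev's inequality on each line, Fubini's theorem and summation over $i$ give (3.4). □

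**4. Value function and adjoint function.** No initial state is excluded in this section. We first strengthen (1.1).

THEOREM 4.1. *Let $(x^\varepsilon(\cdot),u^\varepsilon(\cdot))$ be ε-optimal for $C_{sy}$, with $y\in Q$. Let $0<r\le1$ and $\eta=\varepsilon/r+\omega(r)$. There are $z:[s,T]\to R^d$ and a measurable function $\zeta\ge0$ with*
$$\sup_t|z(t)-x^\varepsilon(t)|\le r,\qquad\operatorname{Var}(z-x^\varepsilon)\le Cr,\qquad\int_s^T\zeta(t)\,dt\le2\varepsilon,$$
*such that*

$$\psi^\varepsilon(t)\in D^+_{C\eta,x}V(t,z(t))\quad\text{for all }t,\tag{4.1}$$

$$(H^\varepsilon(t),\psi^\varepsilon(t))\in D^+_{C\eta+\zeta(t),t,x}V(t,z(t))\quad\text{for almost all }t.\tag{4.2}$$

PROOF. Form $R$ and $\rho$ with the control $u^\varepsilon(\cdot)$. Apply Lemma 2.2 with $\delta=K\varepsilon/r$, and put $z(t)=X_{s,t}(w(t))$. Since $|w(s)-y|+\operatorname{Var}w\le r/K$, we have $|z(t)-x^\varepsilon(t)|\le r$. For $|v-y|\le r/K$, the function $X_{s,t}(v)-X_{s,t}(y)$ is $K$-Lipschitz in $v$ and $C_0r$-Lipschitz in $t$. Thus $\operatorname{Var}(z-x^\varepsilon)\le(1+C_0T)r$.

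By (2.5),
$$R(t,x)-R(t,z(t))\ge-K\delta|x-z(t)|.$$
As $V=J-R$, this gives $J_x(t,z(t))\in D^+_{K\delta,x}V(t,z(t))$. Since $|J_x(t,z(t))-\psi^\varepsilon(t)|\le K\omega(r)$, (4.1) follows.

The function $a(t)=\rho_t(w(t))$ is nonincreasing with values in $[0,\varepsilon]$. Hence $\zeta=2|\dot a|$ has integral at most $2\varepsilon$. We claim that for all $t,\tau,v$,

$$\rho_\tau(v)-a(t)\ge-\delta|v-w(t)|-2|a(\tau)-a(t)|.\tag{4.3}$$

For $\tau\le t$, this follows from $\rho_\tau\ge\rho_t$ and (2.5). For $\tau>t$, (2.5) and (2.4) give
$$\rho_\tau(v)\ge a(\tau)-\delta|v-w(\tau)|\ge a(\tau)-\delta|v-w(t)|-(a(t)-a(\tau)),$$
which is (4.3).

Let $t\in(s,T)$ be a Lebesgue point of $u^\varepsilon(\cdot)$ at which $\dot a$ exists. Take $v=X_{\tau,s}(x)$ in (4.3), and note that
$$|v-w(t)|\le K|x-X_{t,\tau}(z(t))|\le C(|x-z(t)|+|\tau-t|).$$
We obtain
$$R(\tau,x)-R(t,z(t))\ge-(C\delta+\zeta(t))\,|(\tau-t,x-z(t))|-o(|\tau-t|).$$
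Thus the full gradient of $J$ at $(t,z(t))$ belongs to $D^+_{C\delta+\zeta(t),t,x}V(t,z(t))$. By Lemma 2.1 this gradient exists and is within $C\omega(r)$ of $(H^\varepsilon(t),\psi^\varepsilon(t))$. This proves (4.2). □

COROLLARY 4.1. *In the setting of Theorem 4.1, outside a set of times of measure at most $r/2$,*
$$(H^\varepsilon(t),\psi^\varepsilon(t))\in D^+_{C\eta,t,x}V(t,z(t))\quad\text{and}\quad 0\le\bar H^\varepsilon(t)-H^\varepsilon(t)\le C\eta.$$

PROOF. The set $\{\zeta>4\varepsilon/r\}$ has measure at most $r/2$. Outside it, use (4.2), Lemma 3.2(i), and $|z(t)-x^\varepsilon(t)|\le r\le\omega(r)$. □

REMARK 4.1. Let $\omega(r)=r$ and $\varepsilon\le\min\{1,(T-s)^2\}$, and take $r=c\sqrt\varepsilon$ with a small constant $c$. Every $t$ is within $r$ of a time $\gamma$ at which the corollary applies, and $(\gamma,z(\gamma))$ satisfies (1.1). So (1.1) is recovered for every $t$. The inequality in the corollary is an approximate maximum principle of the kind found in Ekeland (1974) and Zhou (1995).

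The next theorem applies to all points near the trajectory and to all supergradients there. It uses information about $V$ only at the initial time.

THEOREM 4.2. *Let $c_0=1/(2K\sqrt d)$. There is $C_1\ge K$ with the following property. Let $(x^\varepsilon(\cdot),u^\varepsilon(\cdot))$ be ε-optimal for $C_{sy}$, let $r>0$, and put*
$$\eta=C_1\big(\varepsilon/r+\omega(r)+\sigma(y,r)\big).$$
*Then, for all $t\in[s,T]$ and $|z-x^\varepsilon(t)|\le c_0r$,*

$$|q-\psi^\varepsilon(t)|\le\eta\quad\text{for every }q\in D^+_xV(t,z).\tag{4.4}$$

*If also $y\in Q$, $r\le1$ and $s<t<T$, then $(\bar H^\varepsilon(t),\psi^\varepsilon(t))\in D^\pm_{C\eta,t,x}V(t,z)$.*

PROOF. By (2.3) and the definition of $\sigma$,
$$\rho_s(y+re_i)+\rho_s(y-re_i)\le A:=2\varepsilon+r\sigma(y,r)+2\Omega(r).$$
Both terms on the left are nonnegative, so each is at most $A$.

A point $v$ with $|v-y|\le r/\sqrt d$ is a convex combination of the points $y\pm re_i$, and is within $2r$ of each. Write (3.2) at $(s,v)$ for each of these points, with one fixed $q$, and take the same convex combination. The linear terms cancel, leaving
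$$\rho_s(v)\le A+2\Omega(2r)\le A+8\Omega(r).$$
Now $\rho_t\le\rho_s$, and $X_{t,s}$ is $K$-Lipschitz. Therefore
$$0\le R(t,x)\le A+8\Omega(r)\quad\text{whenever }|x-x^\varepsilon(t)|\le2c_0r.$$

Let $z$ and $q$ be as in (4.4). In (3.2), take $\xi$ of length $c_0r$ in the direction of $J_x(t,z)-q$. This gives
$$c_0r\,|J_x(t,z)-q|\le A+10\Omega(r).$$
Together with $|J_x(t,z)-\psi^\varepsilon(t)|\le K\omega(r)$, it proves (4.4). The last assertion follows from Lemma 3.2(ii), since $|\bar H(t,z,\psi^\varepsilon(t))-\bar H^\varepsilon(t)|\le Cr\le C\omega(r)$. □

DEFINITION 4.1. The *sensitivity error* at $y$ is
$$\Delta_\varepsilon(y)=\sup|q-\psi^\varepsilon(t)|,$$
where the supremum runs over all ε-optimal pairs for $C_{sy}$, all $t\in[s,T]$, and all $q\in D^+_xV(t,x^\varepsilon(t))$.

The error $\Delta_\varepsilon(y)$ is nondecreasing in ε and at most $2K$. It is Lebesgue measurable in $y$: the controls form a complete separable space in the $L^1$ metric, and $\{\Delta_\varepsilon>b\}$ is the projection of a Borel set of quadruples $(y,u(\cdot),t,q)$.

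By Lemma 3.2(ii), any bound on $\Delta_\varepsilon$ also controls the time derivative. For $y\in Q$ and $s<t<T$,
$$(\bar H^\varepsilon(t),\psi^\varepsilon(t))\in D^\pm_{C\Delta_\varepsilon(y),t,x}V(t,x^\varepsilon(t)).$$
Theorem 4.2 gives

$$\Delta_\varepsilon(y)\le C_1\big(\varepsilon/r+\omega(r)+\sigma(y,r)\big)\quad\text{for all }r>0.\tag{4.5}$$

THEOREM 4.3. *Let $\omega(r)=r^\alpha$ with $0<\alpha\le1$. Let $0<\theta\le\alpha/(1+\alpha)$ and $\beta=\theta/(1-\theta)$. For every $y\in R^d$ the following are equivalent:*

(i) *$\Delta_\varepsilon(y)=O(\varepsilon^\theta)$ as $\varepsilon\to0$;*

(ii) *for some $q$, $V(s,y+\xi)\ge V(s,y)+q\cdot\xi-O(|\xi|^{1+\beta})$ as $\xi\to0$;*

(iii) *$\sigma(y,r)=O(r^\beta)$ as $r\to0$.*

PROOF. Note that $\beta\le\alpha$. Clearly (ii) implies (iii). Taking $r=\varepsilon^{1-\theta}$ in (4.5) shows that (iii) implies (i).

Assume (i). Since $\Delta_\varepsilon$ is bounded, there is $M$ with $\Delta_\varepsilon(y)\le M\varepsilon^\theta$ for all $\varepsilon>0$. Fix $q\in D^+_xV(s,y)$. Take any control, and let $a=J(s,y)-V(s,y)\ge0$ be its loss. It is ε-optimal for every $\varepsilon>a$, so $|J_x(s,y)-q|\le Ma^\theta$. By (2.3),
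$$J(s,y+\xi)\ge V(s,y)+q\cdot\xi+a-Ma^\theta|\xi|-\Omega(|\xi|).$$
For all $a\ge0$ we have $Ma^\theta|\xi|-a\le(M|\xi|)^{1+\beta}$. Taking the infimum over all controls gives (ii). □

REMARK 4.2. For $\alpha=1$ and $\theta=1/2$, condition (ii) says that $V(s,\cdot)$ has a proximal subgradient at $y$. This is the hypothesis under which Cannarsa, Frankowska and Scarinci (2015) study optimal trajectories. It is thus necessary and sufficient for an error of order $\sqrt\varepsilon$ along all ε-optimal ones. The link between quadratic growth and the size of the approximate subdifferential of a single convex function is classical; see Hiriart-Urruty and Seeger (1989).

**5. Almost every initial state.** We now state the main result. Its hypothesis holds in the setting of Zhou (1996).

THEOREM 5.1. *Let $\omega(r)=r$. There is a measurable function $\Lambda:Q\to[1,\infty]$ with*

$$\operatorname{meas}\{y\in Q:\Lambda(y)>b\}\le C/b^2\quad\text{for all }b>0,\tag{5.1}$$

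*such that the following hold whenever $\Lambda(y)<\infty$, $0<\varepsilon\le1$, and $(x^\varepsilon(\cdot),u^\varepsilon(\cdot))$ is ε-optimal for $C_{sy}$. Put $\eta=\Lambda(y)\sqrt\varepsilon$.*

(i) *For every $t\in[s,T]$ and every $q\in D^+_xV(t,x^\varepsilon(t))$, we have $|q-\psi^\varepsilon(t)|\le\eta$.*

(ii) *For every $t\in(s,T)$,*
$$(\bar H^\varepsilon(t),\psi^\varepsilon(t))\in D^\pm_{C\eta,t,x}V(t,x^\varepsilon(t)).$$
*The same holds with $H^\varepsilon(t)$ in place of $\bar H^\varepsilon(t)$ outside a set of times of measure at most $\sqrt\varepsilon$.*

(iii) *With $\eta=C\Lambda(y)^2\sqrt\varepsilon$, assertions (i) and (ii) hold for the differentials of $V$ at every point $(t,z)$ with $|z-x^\varepsilon(t)|\le\sqrt\varepsilon$.*

*Moreover,*

$$\int_Q\Delta_\varepsilon(y)^2\,dy\le C\varepsilon\quad\text{for }0<\varepsilon\le1.\tag{5.2}$$

PROOF. Put
$$M(y)=\sup_{0<r\le1}\sigma(y,r)/r,\qquad\Lambda=2C_1\sqrt{1+M}.$$
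On each line parallel to $e_i$, Lemma 3.4 bounds $\sup_{r\le1}\sigma_i/r$ by twice the Hardy–Littlewood maximal function of a measure of mass at most $C$. The weak type $(1,1)$ inequality and Fubini's theorem give $\operatorname{meas}\{y\in Q:M(y)>b\}\le C/b$. This implies (5.1).

Theorem 4.2 with $r=\sqrt{\varepsilon/(1+M(y))}$ gives (i) and the first part of (ii). Corollary 4.1 with $r=\sqrt\varepsilon$ gives the second part. For (iii), argue in the same way with $r=\sqrt\varepsilon/c_0$ in Theorem 4.2 if $\varepsilon\le c_0^2$. If $\varepsilon>c_0^2$, use instead the bound $|q-\psi^\varepsilon(t)|\le2K$ and Lemma 3.2(ii).

It remains to prove (5.2). Integrating (5.1) would lose a logarithm, so we argue directly. For $k\ge0$ put $\delta_k=2^k\sqrt\varepsilon$ and $r_k=2^{-k}\sqrt\varepsilon$. By (4.5), $\Delta_\varepsilon(y)>3C_1\delta_k$ implies $\sigma(y,r_k)>\delta_k$. Hence

$$\int_Q\Delta_\varepsilon^2\,dy\le C\varepsilon+C\sum_{i=1}^d\sum_{k\ge0}\delta_k^2\operatorname{meas}\{y\in Q:\sigma_i(y,r_k)>\delta_k\}.\tag{5.3}$$

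Fix a line parallel to $e_i$, with the measure $\mu$ of Lemma 3.4 for the case $\omega(r)=r$. Call an interval $[jr_k,(j+1)r_k)$, with $j$ an integer, *heavy* if its $\mu$-measure exceeds $\delta_k/3$. Let $N_k$ be the number of heavy intervals of length $r_k$.

An interval $[a-r_k,a+r_k]$ meets three intervals of this grid. If $|a|\le\ell$ and $\sigma_i(y(a),r_k)>\delta_k$, one of them is heavy. So the set of such $a$ has measure at most $3r_kN_k$. Since $\delta_kr_k=\varepsilon$, the line contributes at most $3\varepsilon\sum_k\delta_kN_k$ to the inner sum in (5.3).

Let $I_k(a)$ be the grid interval of length $r_k$ containing $a$. Then
$$\sum_k\delta_kN_k=\int\sum_{k:\ I_k(a)\text{ heavy}}\frac{\delta_k}{\mu(I_k(a))}\,d\mu(a).$$
If the inner sum is not empty, it has a largest index $k^*$, because $\mu$ is finite. The grids are nested, so $\mu(I_k(a))>\delta_{k^*}/3$ for all $k\le k^*$. The inner sum is therefore at most $3\sum_{k\le k^*}\delta_k/\delta_{k^*}\le6$. Thus $\sum_k\delta_kN_k\le C$, and Fubini's theorem completes the proof. □

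REMARK 5.1. For a convex Lipschitz function, Carlier, Delalande and Mérigot (2024, Corollary 2.2) show that the squared oscillation of the gradient on balls of radius $r$ has integral $O(r)$. Using such a bound in (4.5), with the best single radius, gives $O(\varepsilon^{2/3})$ in place of (5.2). The order ε comes from letting the radius depend on $y$.

In the examples, $d=1$, $s=0$, $T=1$, $f=0$, $h=0$, and $L=L(x,u)$. Then $V(t,x)=(1-t)\min_uL(x,u)$. A constant control $u$ has loss $L(y,u)-\min L(y,\cdot)$ and adjoint function $(1-t)L_x(y,u)$. We fix a smooth, compactly supported function $\chi$ with $\chi(x)=x$ on $[-1,2]$.

EXAMPLE 5.1. (a) Let $\Gamma=[-1,2]$ and $L=(\chi(x)-u)^2$. Then $V(t,x)=0$ for $x\in[-1,2]$. For $y\in(0,1)$ and $\varepsilon\le1$, the control $y-\sqrt\varepsilon$ is ε-optimal and has $\psi^\varepsilon(0)=2\sqrt\varepsilon$. So the orders in (i) and (5.2) cannot be improved.

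(b) Let $\Gamma=\{-1,1\}$ and $L=u\chi(x)$. Then $V(t,x)=-(1-t)|x|$ for $x\in[-1,2]$. For $0<y\le\varepsilon/2\le1/2$, the control $1$ is ε-optimal, and
$$\psi^\varepsilon(t)=1-t,\qquad V_x(t,y)=-(1-t).$$
So the error on the trajectory does not tend to zero uniformly in $y$. Taking $\varepsilon=2y$, we see that any $\Lambda$ satisfying (i) has $\Lambda(y)\ge\sqrt{2/y}$ on $(0,1/2]$. Hence the exponent in (5.1) is optimal, and $\Lambda$ cannot be taken in $L^2$.

In the same problem, fix $y\in(0,1)$ and $\varepsilon\le2y$. Use the control $1$ on a set of times of measure $\varepsilon/(2y)$, and $-1$ elsewhere. This control is ε-optimal, and on that set $H^\varepsilon(t)=-y$ while $V_t(t,y)=y$. So the exceptional times in (ii) cannot be dropped.

We turn to less regular data.

THEOREM 5.2. *For every modulus $\omega$ as in §2, every $\varepsilon>0$ and every $0<\lambda\le1$,*

$$\operatorname{meas}\{y\in Q:\Delta_\varepsilon(y)>(3K+2)C_1\omega(\lambda)\}\le\frac{C\varepsilon}{\lambda\omega(\lambda)}.\tag{5.4}$$

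*If $\omega(r)=r^\alpha$ with $0<\alpha<1$, then for almost every $y\in R^d$ and every $b>1$,*

$$\Delta_\varepsilon(y)=O\Big(\big(\varepsilon\log^b(1/\varepsilon)\big)^{\alpha/(1+\alpha)}\Big)\quad\text{as }\varepsilon\to0.\tag{5.5}$$

PROOF. Put $r=\varepsilon/\omega(\lambda)$. If $r>\lambda$, then (5.4) holds as soon as $C\ge\operatorname{meas}Q$. If $r\le\lambda$, then (4.5) gives $\Delta_\varepsilon(y)\le C_1(2\omega(\lambda)+\sigma(y,r))$, and (5.4) follows from (3.4).

For (5.5), apply (5.4) with $\varepsilon=2^{-n}$ and $\lambda=(2^{-n}n^b)^{1/(1+\alpha)}$, for large $n$. The exceptional sets have measure at most $Cn^{-b}$. The Borel–Cantelli lemma and monotonicity in ε give (5.5) almost everywhere in $Q$. Countably many values of $b$ and $\ell$ suffice. □

THEOREM 5.3. *Let $\omega(r)=r^\alpha$ with $0<\alpha\le1$, and let $0<\theta<\alpha/(1+\alpha)$. The set $E_\theta$ of $y\in R^d$ at which $\Delta_\varepsilon(y)$ is not $O(\varepsilon^\theta)$ satisfies*

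$$\dim_HE_\theta\le d-1+\frac{\theta}{\alpha(1-\theta)}.\tag{5.6}$$

PROOF. Put $\beta=\theta/(1-\theta)<\alpha$. Apply (4.4) with an initial state $y'$ and $t=s$, and let $\varepsilon\to0$. It shows that any two supergradients of $V(s,\cdot)$ at points within $c_0r$ of $y'$ differ by at most $2C_1(r^\alpha+\sigma(y',r))$. By (3.5),

$$\sigma(y,r')\le2C_1\big(r^\alpha+\sigma(y',r)\big)\quad\text{if }|y-y'|\le c_0r/2\text{ and }r'\le c_0r/2.\tag{5.7}$$

For $r=2^{-n}$, let $A_n$ be the set of $y\in Q$ such that $\sigma(y',r)>3Kr^\beta$ whenever $|y'-y|\le c_0r/2$. If $y\in E_\theta\cap Q$, then $\sigma(y,r')/(r')^\beta$ is unbounded as $r'\to0$, by Theorem 4.3. Choosing $n$ with $c_0r/4<r'\le c_0r/2$ in (5.7), we find that $y\in A_n$ for infinitely many $n$.

By (3.4) with $\lambda=r^{\beta/\alpha}$, the set $\{y'\in Q:\sigma(y',r)>3Kr^\beta\}$ has measure at most $Cr^{1-\beta/\alpha}$. Take a maximal $c_0r$-separated subset of $A_n$. The open balls of radius $c_0r/2$ about its points are disjoint. Each has at least the fraction $2^{-d}$ of its volume in $Q$, hence in that set. So $A_n$ is covered by at most $Cr^{-(d-1+\beta/\alpha)}$ balls of radius $c_0r$.

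Summing over $n\ge N$ and letting $N\to\infty$ shows that $\limsup A_n$ has zero Hausdorff measure in every dimension greater than $d-1+\beta/\alpha$. Since $Q$ is arbitrary, (5.6) follows. □

One construction shows that both theorems are sharp. It uses a dyadic sawtooth series of the type introduced by Lévy, whose pointwise regularity is studied in Jaffard (1997).

EXAMPLE 5.2. *For each $\alpha\in(0,1]$ and each $d$ there is a problem with $\omega(r)=r^\alpha$ for which (5.6) is an equality for all $0<\theta<\alpha/(1+\alpha)$. If $\alpha<1$, then (5.5) with $b=1$ fails in this problem for almost every $y\in(0,1)^d$.*

First let $d=1$. Put $a_n=2^{-n\alpha}$ if $\alpha<1$, and $a_n=2^{-n}n^{-2}$ if $\alpha=1$. With $\{x\}$ the fractional part, define
$$S(x)=\sum_{n\ge1}a_n\big(\{2^nx\}-\tfrac12\big),\qquad\phi(x)=\int_0^xS(x')\,dx'.$$
The function $S$ is bounded, right-continuous, and continuous off the dyadic rationals. At $a\in2^{-n}\mathbb Z$ it has a downward jump $S(a-)-S(a)\ge a_n$. For $a<x$,

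$$S(x)-S(a)\le\sum_na_n\min\{1,2^n(x-a)\}\le k(x-a)^\alpha,\tag{5.8}$$

with $k$ depending only on α. Integrating, we find that every $p\in[S(a),S(a-)]$ satisfies

$$\phi(x)\le\phi(a)+p(x-a)+k|x-a|^{1+\alpha}\quad\text{for all }x.\tag{5.9}$$

Let $\Gamma\subset R^3$ be the set of all triples $(a,\phi(a),p)$ with $a\in[-1,2]$ for which (5.9) holds. It is closed, and it is bounded because (5.9) forces $|p|\le\sup|S|$. Put
$$L(x,u)=u_2+u_3(\chi(x)-u_1)+k|\chi(x)-u_1|^{1+\alpha}.$$
Then (A1) and (A2) hold with $\omega(r)=r^\alpha$, and for $\alpha=1$ so do the assumptions of Zhou (1996). By (5.9), $V(t,x)=(1-t)\phi(x)$ for $x\in[-1,2]$.

Let $y\in(0,1)$ be nondyadic, let $n\ge1$, and put $a=2^{-n}\lfloor2^ny\rfloor$. We have $S\ge S(a)$ on $[a,y]$, since the terms of index at least $n$ are minimal at $a$ and the others increase on this interval. The constant control $(a,\phi(a),S(a)+a_n)$ is admissible, and its loss is therefore at most
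$$a_n(y-a)+k(y-a)^{1+\alpha}\le(1+k)2^{-n(1+\alpha)}\{2^ny\}.$$
By (5.8), its adjoint function satisfies
$$\psi(0)=S(a)+a_n+k(1+\alpha)(y-a)^\alpha\ge S(y)+a_n=V_x(0,y)+a_n.$$
Consequently

$$\Delta_\varepsilon(y)\ge a_n\quad\text{whenever}\quad\varepsilon\ge(1+k)2^{-n(1+\alpha)}\{2^ny\}.\tag{5.10}$$

*The logarithm.* Let $\alpha<1$ and $0<\delta<1$. For $j\ge2$ put $n_j=\lceil3j\log_2j\rceil$ and $m_j=\lceil\log_2(n_j/\delta)\rceil$. Under Lebesgue measure on $(0,1)$, consider the event that the binary digits of $y$ in places $n_j+1,\dots,n_j+m_j$ all vanish. For large $j$ these blocks are disjoint, so the events are independent. Their probabilities are at least $\delta/(2n_j)$, and have infinite sum.

Hence, for almost every $y$, $\{2^ny\}\le\delta/n$ for infinitely many $n$. For such $n$, put $\varepsilon=(1+k)\delta2^{-n(1+\alpha)}/n$. Then $\log(1/\varepsilon)\le2n$ when $n$ is large, and (5.10) gives
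$$\frac{\Delta_\varepsilon(y)}{(\varepsilon\log(1/\varepsilon))^{\alpha/(1+\alpha)}}\ge\big(2(1+k)\delta\big)^{-\alpha/(1+\alpha)}.$$
Letting $\delta\to0$ along a sequence, we conclude that the upper limit of this ratio is infinite almost everywhere.

*The dimension.* Let $0<\alpha\le1$ and $\nu>\alpha(1-\theta)/\theta$, so that $\nu>1$. Let $W$ be the set of nondyadic $y\in(0,1)$ whose binary digits vanish in all places $i$ with $j!<i\le\lceil\nu j!\rceil$, for every integer $j\ge2\nu$.

Among the first $N$ places, at least $N/\nu-o(N)$ are unrestricted. Choosing the unrestricted digits by independent fair coin tosses gives a probability measure on $W$. It assigns mass at most $2^{-N/\nu+o(N)}$ to each dyadic interval of length $2^{-N}$. By the mass distribution principle, $\dim_HW\ge1/\nu$.

For $y\in W$ and $n=j!$ we have $\{2^ny\}\le2^{-n(\nu-1)}$. So (5.10) applies with $\varepsilon=(1+k)2^{-n(\alpha+\nu)}$, and
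$$\Delta_\varepsilon(y)/\varepsilon^\theta\ge(1+k)^{-\theta}n^{-2}\,2^{n(\theta(\alpha+\nu)-\alpha)}\to\infty.$$
Thus $W\subset E_\theta$. Letting $\nu$ decrease to $\alpha(1-\theta)/\theta$ gives equality in (5.6).

For $d>1$, let the data depend only on the first coordinate. Then $\Delta_\varepsilon(y)$ depends only on $y_1$, and $E_\theta$ contains $W\times R^{d-1}$, whose dimension is at least $d-1+1/\nu$. Both assertions follow.

**6. Concluding remarks.** The proofs rest on the monotonicity of the loss of one fixed control along all trajectories of that control. Through it, the regularity of $V(s,\cdot)$ at the single point $y$ governs the adjoint functions of all near-optimal controls issued from $y$, at all later times. The auxiliary point in (1.1) is the price of a constant that is uniform in $y$.

Some smoothness of the data is necessary. With $f=0$, $h=0$, $T=1$, $L=|x-u|$ and $\Gamma=[-1,2]$, the value function vanishes on $\Gamma$. Yet for every $y\in(0,1)$ and $\varepsilon\le1$, the ε-optimal control $y-\varepsilon$ has adjoint function $1-t$.

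State constraints and stochastic dynamics are not covered here. With state constraints, a control need not remain admissible from nearby initial states. With stochastic dynamics, the flow and its inverse need not have the uniform Lipschitz bounds used in Theorem 4.2.
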